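\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Range of the Reduced Order Riccati Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced order model predictive control keeps a high-dimensional plant near a planned trajectory using a feedback controller computed from two Riccati equations of a projected model. This work asks which controllers arise in this way when the plant and the weights are fixed and only the Petrov-Galerkin projection varies. The main result is that every minimal, strictly proper, single-input single-output discrete-time controller, stable or not, is exactly the unit-weight linear quadratic Gaussian controller of a model of the same order. The same holds for almost every controller with one input or one output. Such a model is a projection of any observable plant with independent inputs, independent measurements, and sufficiently large dimension. With a regularized noise covariance, projections of order $n+1$ approach every strictly proper controller of order $n$, for any numbers of inputs and outputs and any nondegenerate weights. These models need not be accurate. For the regularized scalar problem with unit weights, a winding number decides, outside a borderline case, which controllers remain possible when the model has a prescribed stable transfer function. In continuous time the same-order result fails at every order.
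\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ontrollers} for high-dimensional systems are commonly designed in two steps. The dynamics are first projected onto a reduced order model (ROM), and a standard synthesis method is then applied to the ROM as if it were the plant. The reduced order model predictive control (ROMPC) scheme of Lorenzetti, McClellan, Farhat, and Pavone \cite{ROMPC} obtains its ancillary feedback controller in this way. Their \textit{reduced order Riccati method} solves the two Riccati equations of a linear quadratic Gaussian (LQG) problem for a Petrov-Galerkin ROM, and checks afterwards whether the full order model (FOM) is stabilized.

On the five examples compared in \cite{ROMPC}, direct optimization of the gains improves the $\mathcal{H}_2$ norm by at most $6.5\%$, and on the largest it takes hours instead of milliseconds. The method can nevertheless fail. The remedies suggested in \cite{ROMPC} are to reconsider the ROM or to replace the Riccati equations by an optimization that involves the FOM. This raises a basic question: \textit{with the plant and the weights fixed, which controllers can the method produce as the projection varies?} The answer determines whether the second remedy can ever achieve something that the first cannot.

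Previous work on reduced order design mostly studies particular reductions. Balancing methods adapted to feedback are developed in \cite{JS,MG}, and \cite{Ren} bounds the cost of truncating an LQG controller. Other approaches keep the FOM in the synthesis, either through a stability constraint \cite{BMO} or through the optimal projection equations \cite{HB}. The latter describe optimal fixed order controllers by an oblique projection, but their Riccati equations are coupled and are not those of the projected model. Recent work on ROMPC \cite{KSZ} sharpens the prediction error bounds for a given ROM.

A second line of work concerns inverse optimality. Starting with Kalman \cite{Kalman}, it fixes the plant and seeks weights that make a given controller optimal \cite{LKD,ZB}, or an observer-based realization of that controller \cite{AA}. The present question reverses these roles, since the weights are fixed and the model is unknown. It is also known that oblique projections can produce very general models \cite{GVV,Halevi}. This does not answer the question, because a given controller might not be the LQG controller of any model. With unit weights, models and controllers of order $n$ have the same number of parameters, so there is no spare freedom.

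In summary, existing results give sufficient conditions for particular ROMs to work, or recover weights for a known plant. We are not aware of a result that determines the range of the map from models to LQG controllers under fixed weights.

{\em Statement of Contributions:} All controllers in this work are strictly proper. We prove that in discrete time every minimal single-input single-output (SISO) controller is the unit-weight LQG controller of a minimal model of the same order. The same is true of almost every controller with one input or one output. The model is obtained from the residual of a least squares fit by exponentials. We then derive three consequences or limits for the method of \cite{ROMPC}. The first two assume an observable plant, the rank conditions of Assumption~\ref{ass:fom}, and a dimension exceeding an explicit linear function of the order.
\begin{enumerate}
\item For any numbers of inputs and outputs, the regularized method with $n+1$ states approaches every controller of order $n$.
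\item In the regularized SISO problem with unit weights, prescribing a stable transfer function for the ROM leaves a single obstruction outside a borderline case, namely a winding number. It follows that input-output accuracy of the ROM alone cannot certify the method.
\item In continuous time, for every $n$ there are plants of arbitrarily large dimension that can be stabilized at order $n$, but not by the method with any ROM of order $n$.
\end{enumerate}

{\em Organization:} Section~\ref{sec:prob} defines the problem and Section~\ref{sec:proj} describes the freedom in the projection. Unit weights are treated in Section~\ref{sec:unit}, general weights in Section~\ref{sec:general}, and ROMs with a prescribed transfer function in Section~\ref{sec:accurate}. Section~\ref{sec:ct} covers continuous time and Section~\ref{sec:ex} gives examples. All proofs are in the Appendix.

\section{Problem Formulation} \label{sec:prob}
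This section recalls the models and the synthesis method of \cite{ROMPC}. All matrices and polynomials are real, and $\zeta$ is the transform variable. A matrix or polynomial is Schur if its eigenvalues or roots lie in the open unit disk.

\subsection{Full Order Model}
The plant is
\begin{equation} \label{eq:fom}
\begin{split}
x^f_{k+1} &= A^fx^f_k + B^fu_k + B^f_w w_k, \\
y_k &= C^f x^f_k + v_k, \quad z_k = H^f x^f_k,
\end{split}
\end{equation}
with state $x^f \in \mathbb{R}^{n^f}$, input $u \in \mathbb{R}^m$, measurement $y \in \mathbb{R}^p$, and performance variables $z \in \mathbb{R}^o$. Weights $W_z$ and $W_u$ on $z$ and $u$ are given. The following is assumed whenever \eqref{eq:fom} is used.

\begin{ass} \label{ass:fom}
The pair $(A^f,C^f)$ is observable, $B^f$ has rank $m$, $C^f$ has rank $p$, $W_zH^f \neq 0$, and $R \coloneqq W_u^TW_u \succ 0$.
\end{ass}

\subsection{Reduced Order Model}
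Bases $V,W \in \mathbb{R}^{n^f \times n}$, normalized by $W^TV = I$, define the ROM
\begin{equation*}
\begin{gathered}
A = W^TA^fV, \quad B = W^TB^f, \quad B_w = W^TB^f_w, \\
C = C^fV, \quad H = H^fV.
\end{gathered}
\end{equation*}
Its transfer function is $G(\zeta) = C(\zeta I - A)^{-1}B$. We call the ROM \textit{admissible} if $(A,B)$ is controllable and both $(A,C)$ and $(A,H)$ are observable, as required in \cite{ROMPC}.

\subsection{Reduced Order Riccati Method}
For a regularization parameter $\gamma \geq 0$ (positive in \cite{ROMPC}), let
\begin{equation*}
Q_z = H^TW_z^TW_zH, \quad Q_w = B_wB_w^T + \gamma I.
\end{equation*}
The method computes the stabilizing linear quadratic gain $K$ for $(A,B,Q_z,R)$. It also computes the stabilizing Kalman predictor gain $L$ for $(A,C)$, with process covariance $Q_w$ and measurement covariance $I$. Equivalently, $A_K = A+BK$ and $A_L = A-LC$ are Schur and
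\begin{align}
X &= A_K^TXA_K + Q_z + K^TRK, & RK &= -B^TXA_K, \label{eq:K}\\
Y &= A_LYA_L^T + Q_w + LL^T, & L &= A_LYC^T. \label{eq:L}
\end{align}
These gains are unique when they exist. They exist under the usual stabilizability and detectability conditions, and they persist and vary continuously under small changes of the data \cite{LR}.

In ROMPC, let $(\bar{x},\bar{u})$ be the planned trajectory and let $\xi$ be the deviation of the state estimate from $\bar{x}$. The ancillary controller is
\begin{equation} \label{eq:ctrl}
\xi_{k+1} = F\xi_k + L(y_k - C\bar{x}_k), \quad u_k = \bar{u}_k + K\xi_k,
\end{equation}
where $F = A+BK-LC$. The method succeeds if
\begin{equation*}
A_\epsilon = \begin{bmatrix} A^f & B^fK \\ LC^f & F \end{bmatrix}
\end{equation*}
is Schur.

A \textit{controller of order $n$} is any triple $(F,L,K)$ with $F \in \mathbb{R}^{n \times n}$, and its transfer function is $\mathcal{K}(\zeta) = K(\zeta I - F)^{-1}L$. It is \textit{returned} if the method produces it, up to state coordinates, for some $V$ and $W$. It is \textit{approached} if it is a limit of triples returned by admissible ROMs. The problem is to determine these two sets.

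\section{Freedom in the Projection} \label{sec:proj}
We first separate the role of the plant from that of the Riccati equations. Fix $V_0$ with $C^fV_0 = I$ and let $S = H^fV_0$. Part (a) below is an elementary variant of the results in \cite{GVV,Halevi}.

\begin{lem}[Projection] \label{lem:proj}
(a) Suppose $n^f \geq 4n+2m+p+o$. Then every triple $(A,B,C)$ of order $n$ is a ROM of \eqref{eq:fom}, with $H = SC$. Near any given triple, the bases can be chosen to depend continuously on $(A,B,C)$.

(b) Suppose $\gamma > 0$. For any ROM and any $\Gamma \succ 0$, a change of bases within the same subspaces has the effect of replacing $Q_w$ by $B_wB_w^T + \Gamma$.
\end{lem}

\section{Controller Synthesis with Unit Weights} \label{sec:unit}
The \textit{unit-weight controller} of a model $(A,B,C)$ is the triple $(A+BK-LC,L,K)$ given by \eqref{eq:K} and \eqref{eq:L} with
\begin{equation*}
Q_z = C^TC, \quad R = I, \quad Q_w = BB^T.
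\end{equation*}
This is the discrete-time form of the normalized LQG problem of \cite{JS}. It has no tuning parameters, and the controller depends only on the model.

\begin{thm}[Range of the LQG Map] \label{thm:main}
Every minimal SISO controller of order $n$ is the unit-weight controller of a minimal model of order $n$. If $\min\{m,p\} = 1$, the same is true of Lebesgue almost every controller of order $n$.
\end{thm}

No assumption is made on the poles, zeros, or gain of the controller.

\subsection{Summary of Approach}
Let $p=1$ and let $(F,L,K)$ be minimal. Write $\mathcal{K} = -s/r$, where $r$ is monic of degree $n$ and $s$ is an $\mathbb{R}^m$-valued polynomial of degree less than $n$. By minimality, $r$ and the entries of $s$ have no common root.

For a sequence $f = (f_0,f_1,\dots) \in \ell^2$, let $\sigma f = (f_1,f_2,\dots)$ and $\hat{f}(\zeta) = \sum_{t \geq 0} f_t\zeta^t$. The \textit{order} of $f$ is the dimension of the span of its shifts. If the order is finite, it equals the degree of the monic minimal polynomial $d$ with $d(\sigma)f = 0$, and $d$ is Schur. With $e = (1,0,0,\dots)$, define
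\begin{equation} \label{eq:J}
\begin{gathered}
\phi^y = e - r(\sigma)f, \quad \phi^u = -s(\sigma)f, \\
J(f) = \lVert \phi^y \rVert^2 + \lVert \phi^u \rVert^2.
\end{gathered}
\end{equation}
The pair $(r(\sigma)f,-s(\sigma)f)$ is an input-output trajectory of the controller. Thus $J$ measures how far this trajectory is from an impulse in the measurement with no response in the control. The desired model is the ratio of the two residuals of the best fit of order $n$.

\begin{prop}[Model Recovery] \label{prop:fit}
The function $J$ has a unique minimizer $f^\circ$ on $\ell^2$, and it attains its minimum over the sequences of order at most $n$ at some $f$. Suppose $f^\circ$ has order greater than $n$. Then $(F,L,K)$ is the unit-weight controller of an observable model of order $n$ with transfer function
\begin{equation} \label{eq:G}
G = (\hat{\phi}^u)^T/\hat{\phi}^y.
\end{equation}
Moreover, the minimal polynomial $d$ of $f$ is the characteristic polynomial of both $A_K$ and $A_L$, and $d(0) \neq 0$.
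\end{prop}

\begin{prop} \label{prop:generic}
The order of $f^\circ$ exceeds $n$ if $m=1$ and $s(0) \neq 0$. For every $m$, it exceeds $n$ for almost every controller with $p=1$.
\end{prop}

The proof of Proposition~\ref{prop:fit} adapts two ideas from $\mathcal{H}_2$ approximation. A best approximant uses all of the available order \cite{Baratchart}, and stationarity forces double zeros in the error \cite{ML}. Here the double zeros become the two copies of $d$ in the closed-loop polynomial, one for the regulator and one for the estimator. The remaining SISO case, $s(0)=0$, follows by a limit, using a uniform bound that keeps the roots of $d$ away from the unit circle.

\subsection{Consequences for the Riccati Method}

\begin{crl}[Same Order] \label{crl:same}
Suppose $H^f = C^f$, $B^f_w = B^f$, $W_z = I$, $W_u = I$, and $n^f \geq 4n+2m+2p$. If $\gamma = 0$ and $m=p=1$, then every minimal controller of order $n$ is returned by an admissible ROM. If $\gamma \geq 0$ and $\min\{m,p\} = 1$, then every controller of order $n$ is approached.
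\end{crl}

In the first case, any minimal optimal controller of order $n$ is therefore exactly the LQG controller of a projected plant, whatever the criterion for which it is optimal.

\section{General Weights} \label{sec:general}
When $\gamma>0$, one additional state removes the restrictions on the weights and on the numbers of inputs and outputs. The extra state acts as measurement noise that is correlated with the process noise. The use of such cross terms to match a given gain is familiar from inverse optimality \cite{ZB}.

\begin{thm}[One Additional State] \label{thm:general}
Suppose $\gamma > 0$ and $n^f \geq 4(n+1)+2m+p+o$. Then for every controller $(F,L,K)$ of order $n$, the controller
\begin{equation} \label{eq:padded}
\left( \begin{bmatrix} F & 0 \\ 0 & 0 \end{bmatrix}, \begin{bmatrix} L \\ 0 \end{bmatrix}, \begin{bmatrix} K & 0 \end{bmatrix} \right)
\end{equation}
of order $n+1$ is approached.
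\end{thm}

Let $\mathcal{J}$ be the $\mathcal{H}_2$, $\mathcal{H}_\infty$, or peak-to-peak norm of the full order closed loop from $(w,v)$ to $(W_zz,W_uu)$, with $\mathcal{J} = \infty$ if $A_\epsilon$ is not Schur. Let $\mathcal{J}^{\mathrm{opt}}_n$ be its infimum over all controllers of order $n$, and let $\mathcal{J}^{\mathrm{Ric}}_n$ be its infimum over those returned by admissible ROMs.

\begin{crl}[Stability and Performance] \label{crl:perf}
Under the conditions of Theorem~\ref{thm:general},
\begin{equation*}
\mathcal{J}^{\mathrm{opt}}_{n+1} \leq \mathcal{J}^{\mathrm{Ric}}_{n+1} \leq \mathcal{J}^{\mathrm{opt}}_n.
\end{equation*}
In particular, if any controller of order $n$ stabilizes the FOM, then the method succeeds for some admissible ROM of order $n+1$. Under the conditions of Corollary~\ref{crl:same} with $\min\{m,p\}=1$, we have $\mathcal{J}^{\mathrm{Ric}}_n = \mathcal{J}^{\mathrm{opt}}_n$.
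\end{crl}

\begin{rem}[Practical Considerations]
These are existence results. The bases are oblique and may be ill-conditioned, and the ROM need not approximate the FOM. Using such a controller in ROMPC would generally require a separate ROM for planning. This is compatible with \eqref{eq:ctrl}, which needs only the planned input and measurement.
\end{rem}

\section{ROMs with a Prescribed Transfer Function} \label{sec:accurate}
We now fix the transfer function $G$ of the ROM, and hence its input-output accuracy, but allow additional states. Throughout this section $m=p=1$, $H^f = C^f$, $W_z = W_u = 1$, and $\gamma>0$. Let $G$ be stable and strictly proper, of order $n$. The controllers that stabilize $G$ are $\mathcal{K} = Q/(1+GQ)$ with $Q$ stable and strictly proper. Let $n_Q$ be the order of $Q$, and define
\begin{equation*}
\Theta(\zeta) = G(1/\zeta)\big(1 + G(\zeta)Q(\zeta)\big) + Q(\zeta).
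\end{equation*}
The next result is a frequency domain test in the spirit of \cite{Kalman,LKD}.

\begin{thm}[Winding Number Test] \label{thm:wind}
Suppose $\Theta$ has no zero on the unit circle, and let $\kappa$ be its winding number about the origin as $\zeta$ traverses the circle counterclockwise. If $\kappa < 0$, no ROM with transfer function $G$ returns a realization of $\mathcal{K}$. If $\kappa \geq 0$ and $n^f \geq 4N+4$, where $N = 3n+n_Q+1$, then some stable, observable ROM of order at most $N$ with transfer function $G$ does.
\end{thm}

The additional states are not controllable from $u$, but they are excited by the regularization $\gamma I$. Their effect can be harmful.

\begin{crl}[Accuracy Is Not a Certificate] \label{crl:fail}
Suppose $A^f$ is Schur, $G^f$ is the transfer function of the FOM from $u$ to $y$, and $n^f \geq 12n+12$. Suppose $G$ has no zero on the unit circle and $G(1) \neq G^f(1)$. Then for some ROM of order at most $3n+2$ with transfer function $G$, the matrix $A_\epsilon$ has an eigenvalue of modulus greater than one. The same holds for some admissible ROMs whose transfer functions are arbitrarily close to $G$ in $\mathcal{H}_\infty$.
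\end{crl}

The error $G^f - G$ may be arbitrarily small. The a posteriori stability check of \cite{ROMPC} therefore cannot be replaced by a threshold on this error unless the bases are restricted.

\section{Continuous-Time Synthesis} \label{sec:ct}
The continuous-time method of \cite{ROMPC} uses $K = -R^{-1}B^TX$ and $L = YC^T$, where $X,Y \succeq 0$ are the stabilizing solutions of the continuous Riccati equations. Here the analogues of Theorem~\ref{thm:main} and Corollary~\ref{crl:same} are false. The plants below are constructed from the parity interlacing principle of \cite{YBL}.

\begin{prop}[Trace Obstruction] \label{prop:ct}
In continuous time, every returned controller satisfies $\operatorname{tr} F < 0$. For all $n^f > n \geq 1$ there is a minimal SISO plant of dimension $n^f$ that is stabilized by a controller of order $n$, but by no returned controller of order at most $n$, whatever the weights.
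\end{prop}

\section{Examples} \label{sec:ex}
Both examples have $n=1$ and can be checked by hand.

\subsection{Delay}
Let $\mathcal{K} = -1/\zeta$, so that $r = \zeta$ and $s=1$. Minimizing \eqref{eq:J} over the multiples of $(\lambda^t)_{t \geq 0}$ gives
\begin{equation*}
J = 1 - \frac{\lambda^2(1-\lambda^2)}{1+\lambda^2},
\end{equation*}
which is least at $\lambda^2 = \sqrt{2}-1$. Equation \eqref{eq:G} gives $G = \lambda^2/(\zeta - 2\lambda)$, with closed-loop polynomial $(\zeta-\lambda)^2$. Either sign of $\lambda$ can be used, so the model in Theorem~\ref{thm:main} is not unique.

\subsection{Integrator}
The model $(A,B,C) = (-5/3,\,4/3,\,1)$ has $X = 9/4$, $Y=4$, $K=1$, and $L=-4/3$. Hence $F=1$, and its unit-weight controller is the integrator $\mathcal{K} = -(4/3)/(\zeta-1)$. By Proposition~\ref{prop:ct}, no first order model produces an integrator in continuous time.

\section{Conclusion}
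In discrete time, being a unit-weight LQG controller places no restriction on a minimal SISO controller. For plants that satisfy Assumption~\ref{ass:fom} and have sufficiently large dimension, the regularized Riccati method approaches every fixed order design at the cost of at most one state. Under these conditions its guarantees and its failures must be explained by the choice of projection.

{\em Future Work:} We have not settled Theorem~\ref{thm:main} when $m,p \geq 2$, or whether the extra state in Theorem~\ref{thm:general} is ever necessary. It would also be useful to determine the range under orthonormal Galerkin bases, and the exact range in continuous time.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:proj}]
(a) The space $\mathcal{N} = \ker C^f \cap \ker H^f$ has dimension at least $4n+2m$. We construct $V_1 \in \mathbb{R}^{n^f \times n}$, with columns in $\mathcal{N}$, such that $[V_1,\ A^fV_1,\ B^f]$ has full column rank.

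Suppose fewer than $n$ columns have been chosen. Let $\mathcal{Z}$ be spanned by them, their images under $A^f$, and the columns of $B^f$. Since $\dim \mathcal{Z} \leq 2n-2+m$, there is a subspace $\mathcal{Y} \subseteq \mathcal{N}$ with $\mathcal{Y} \cap \mathcal{Z} = \{0\}$ and $\dim \mathcal{Y} > \dim \mathcal{Z}$. If no $x \in \mathcal{Y}$ could serve as the next column, then $A^fx \in \mathbb{R}x + \mathcal{Z}$ for every $x \in \mathcal{Y}$. Modulo $\mathcal{Z}$, the map $A^f$ would act on $\mathcal{Y}$ with every vector as an eigenvector, hence as a scalar $\lambda$. Then $A^f - \lambda I$ would map $\mathcal{Y}$ into the smaller space $\mathcal{Z}$. This gives an eigenvector of $A^f$ in $\ker C^f$, contradicting observability.

For large $\tau$, the matrix $V = V_0C + \tau V_1$ makes $M = [V,\ A^fV,\ B^f]$ of full column rank. Set $W^T = [I,\ A,\ B](M^TM)^{-1}M^T$. Then $W^TM = [I,\ A,\ B]$, $C^fV = C$, and $H^fV = SC$. With $\tau$ fixed, these formulas are continuous near the given triple.

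(b) Choose $Z$ with $\gamma ZZ^T = \Gamma$ and use the bases $VZ$ and $WZ^{-T}$. The new state is $Z^{-1}x$, so the covariance $\gamma I$ in the new coordinates is $\Gamma$ in the old ones.
\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:fit}]
\textit{Step 1: Existence.} A B\'ezout identity for $r$ and the entries of $s$ expresses $f$ as a bounded linear function of $(r(\sigma)f,s(\sigma)f)$. Hence $J$ is a coercive, strictly convex quadratic, and $f^\circ$ exists and is unique. A sequence has order at most $k$ exactly when all minors of size $k+1$ of its Hankel matrix vanish. This condition is weakly closed, so $J$ attains a minimum $J_k$ over such sequences.

The adjoint of $\sigma$ multiplies $\hat{f}$ by $\zeta$. Therefore
\begin{equation} \label{eq:expand}
\begin{gathered}
J(f+h) = J(f) - 2\langle g,h \rangle + \lVert r(\sigma)h \rVert^2 + \lVert s(\sigma)h \rVert^2, \\
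\hat{g} = r\hat{\phi}^y + s^T\hat{\phi}^u,
\end{gathered}
\end{equation}
and $g=0$ only for $f = f^\circ$.

\textit{Step 2: Fixed poles.} Let $d$ be any monic Schur polynomial of degree $k$. Put $d^\#(\zeta) = \zeta^kd(1/\zeta)$ and $\mathcal{E}_d = \ker d(\sigma)$. Then $h \in \mathcal{E}_d$ exactly when $d^\#\hat{h}$ is a polynomial of degree less than $k$. Also, $g \perp \mathcal{E}_d$ exactly when $\hat{g}$ vanishes at the roots of $d$, with multiplicity. For $f \in \mathcal{E}_d$ it follows that
\begin{equation} \label{eq:ab}
\hat{\phi}^y = \alpha/d^\#, \quad \hat{\phi}^u = \beta/d^\#,
\end{equation}
where $\beta$ and $\alpha - d(0)\zeta^k$ are polynomials of degree less than $k$.

Suppose $f$ minimizes $J$ on $\mathcal{E}_d$. Then $\phi = (\phi^y,\phi^u)$ is orthogonal to the shift invariant space
\begin{equation*}
\mathcal{X}_d = \{ (r(\sigma)h, s(\sigma)h) \mid h \in \mathcal{E}_d \}.
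\end{equation*}
Since $(e,0) - \phi \in \mathcal{X}_d$, we have $\phi^y_0 = \lVert \phi \rVert^2 = J(f)$, and $\sigma^t\phi \in \mathcal{X}_d$ for $t \geq 1$. Thus $\langle \sigma^t\phi,\phi \rangle = 0$ for $t \geq 1$, so $\lVert \hat{\phi}(\zeta) \rVert$ is constant on the unit circle. That is,
\begin{equation} \label{eq:spec}
\lvert \alpha \rvert^2 + \lVert \beta \rVert^2 = J(f)\lvert d \rvert^2 \quad \text{for } \lvert \zeta \rvert = 1.
\end{equation}

\textit{Step 3: Optimal poles.} Now let $f$ attain $J_n$. By hypothesis $f \neq f^\circ$, so $g \neq 0$. If $f$ had order less than $n$, any multiple of $(\lambda^t)_{t \geq 0}$ could be added to it. Then \eqref{eq:expand} would give $\hat{g}(\lambda) = 0$ for all $\lambda \in (-1,1)$, and so $g=0$. Hence the minimal polynomial $d$ of $f$ has degree $n$, and Step 2 applies to it.

Write $\sum_t f_t\zeta^{-t-1} = \pi/d$, with $\pi$ and $d$ coprime. Perturbing $\pi$ and $d$ by polynomials $\dot{\pi}$ and $\dot{d}$ of degree less than $n$ gives the derivatives $(d\dot{\pi} - \pi\dot{d})/d^2$. By coprimeness their numerators are all polynomials of degree less than $2n$, so these derivatives fill $\mathcal{E}_{d^2}$. Thus $g \perp \mathcal{E}_{d^2}$, and $d^2$ divides $r\alpha + s^T\beta$. Comparing the coefficients of $\zeta^{2n}$ gives
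\begin{equation} \label{eq:dio}
r\alpha + s^T\beta = d(0)\,d^2.
\end{equation}
Since $g \neq 0$, we conclude that $d(0) \neq 0$.

\textit{Step 4: The regulator.} Put the controller in companion form, with $L$ the last unit vector and $-K$ the matrix of coefficients of $s$. Let $C$ be the row of coefficients of $r-d$. Then $P = F+LC$ is the companion matrix of $d$, so it is Schur and invertible. For $h \in \mathcal{E}_d$ and $x = (h_0,\dots,h_{n-1})^T$,
\begin{equation*}
(r(\sigma)h)_t = CP^tx, \quad (s(\sigma)h)_t = -KP^tx.
\end{equation*}
By coercivity, the solution of $X = P^TXP + C^TC + K^TK$ is positive definite. Change coordinates so that $X=I$. Then $J(h) = 1 - 2Cx + \lVert x \rVert^2$, so $f$ corresponds to $x = C^T$, and
\begin{equation*}
\hat{\phi}^y = 1 - C(I-\zeta P)^{-1}C^T, \quad \hat{\phi}^u = K(I-\zeta P)^{-1}C^T.
\end{equation*}
Define
\begin{equation*}
B = -P^{-T}K^T, \quad A = P - BK = P^{-T}(I - C^TC).
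\end{equation*}
Then $A+BK = P$, $A+BK-LC = F$, and $K = -B^TP$. Hence \eqref{eq:K} holds with unit weights.

\textit{Step 5: The estimator.} We have
\begin{equation*}
\zeta I - A = -P^{-T}(I - \zeta P^T - C^TC).
\end{equation*}
The rank one formulas for the determinant and the inverse give
\begin{equation*}
a \coloneqq \det(\zeta I - A) = \frac{\alpha}{d(0)}, \quad C(\zeta I - A)^{-1}B = \frac{\beta^T}{\alpha},
\end{equation*}
which proves \eqref{eq:G}. By the separation principle and \eqref{eq:dio},
\begin{equation*}
\det(\zeta I - A_K)\det(\zeta I - A_L) = ar(1 - G\mathcal{K}) = d^2.
\end{equation*}
Thus $A_L$ has characteristic polynomial $d$.

Suppose $Ax = \lambda x$ and $Cx=0$ with $x \neq 0$. Then $\lambda$ is an eigenvalue of both $P^{-T}$ and $A_L$, so $\lvert \lambda \rvert > 1$ and $\lvert \lambda \rvert < 1$. This is impossible, so $(A,C)$ is observable.

Since $(A,B)$ is stabilizable, the unit-weight Kalman gain $L'$ exists. Let $d'$ be the characteristic polynomial of $A-L'C$. The return difference identity \cite{AW} states that on the unit circle $\lvert d' \rvert^2$ is a positive multiple of $\lvert a \rvert^2(1+\lVert G \rVert^2)$. By \eqref{eq:spec} it is therefore a multiple of $\lvert d \rvert^2$. Both $d$ and $d'$ are monic, Schur, and of degree $n$, so $d'=d$. Pole placement for an observable system with one output is unique, and hence $L'=L$.
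\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:generic}]
Let $m=1$ and suppose $f^\circ$ has order at most $n$. Since $g=0$ at $f^\circ$, \eqref{eq:ab} gives $r\alpha + s\beta = 0$ with $\deg \beta < n$. By coprimeness $r$ divides $\beta$, so $\beta=0$ and $\alpha=0$. Thus $r(\sigma)f^\circ = e$ and $s(\sigma)f^\circ = 0$. It follows that $s(0)e = s(\sigma)e = 0$, which proves the claims for $m=1$.

Let $m \geq 2$. The pairs $(r,s)$ with a common real linear or quadratic factor form a closed semialgebraic set of codimension at least $m$. The coprime pairs therefore form a connected open set. On this set $f^\circ$ is real analytic in $(r,s)$, because it solves normal equations whose operator is invertible and polynomial in the coefficients. Hence the Gram determinant of $f^\circ,\sigma f^\circ,\dots,\sigma^nf^\circ$ is real analytic. By the first paragraph it is nonzero when $s = (1,0,\dots,0)^T$, so its zero set has measure zero. Finally, the controllable triples are smoothly parametrized by $(r,s)$ and a change of coordinates, so the exceptional triples also have measure zero.
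\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We first show that a model whose unit-weight controller is minimal is itself minimal. Suppose $Ax = \lambda x$ and $Cx=0$. The zero input has zero cost from $x$, and $\lvert \lambda \rvert<1$ if $x\neq 0$ because $A_Lx = \lambda x$. So the optimal input is zero, $Kx=0$, and $Fx = \lambda x$. Observability of $(F,K)$ gives $x=0$. Controllability follows by duality.

Propositions~\ref{prop:fit} and \ref{prop:generic} now prove the second statement for $p=1$, and transposition proves it for $m=1$. They also prove the first statement when $s(0) \neq 0$.

It remains to treat $m=p=1$ and $s(0)=0$. For large $j$, the polynomials $r$ and $s_j = s+1/j$ are coprime, and Proposition~\ref{prop:fit} gives a model and a polynomial $d_j$. We bound the roots of $d_j$ away from the unit circle. Below, $J$ refers to $(r,s_j)$, so $J_{n-1} \geq J_n > 0$. Constants are independent of $j$.

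Let $f$ attain $J_{n-1}$, with minimal polynomial $d$. The polynomials $\alpha,\beta$ in \eqref{eq:ab} have degree less than $n$. Integrating \eqref{eq:spec} over the circle shows that their coefficient vector has norm at least $\sqrt{J_{n-1}}$. The map $(\alpha,\beta) \mapsto r\alpha + s\beta$ is injective on such polynomials, so for large $j$
\begin{equation*}
\max_{\lambda \in [-1/2,1/2]} \lvert (r\alpha + s_j\beta)(\lambda) \rvert \geq c_1\sqrt{J_{n-1}}
\end{equation*}
with $c_1>0$. Also $\lvert d^\#(\lambda) \rvert \leq 2^n$. By \eqref{eq:expand}, adding the best multiple of $(\lambda^t)_{t \geq 0}$ to $f$ lowers $J$ by
\begin{equation*}
\frac{(1-\lambda^2)\,\hat{g}(\lambda)^2}{r(\lambda)^2 + s_j(\lambda)^2}.
\end{equation*}
Consequently, for some $c \in (0,1)$,
\begin{equation} \label{eq:gain}
J_n \leq (1-c)J_{n-1}.
\end{equation}

Next write $d_j = d'q$, where $q$ is a monic irreducible real factor. Let $\phi$ be the residual attaining $J_n$. Let $\phi'$ be the optimal residual on $\mathcal{E}_{d'}$, with value $J' \geq J_{n-1}$. Define $\psi$ by $\hat{\psi} = (q/q^\#)\hat{\phi}'$, so that $\lVert \psi \rVert^2 = J'$. The function $r\hat{\psi}^y + s_j\hat{\psi}^u$ vanishes at the roots of $d_j$, with multiplicity, so $\psi \perp \mathcal{X}_{d_j}$. Therefore
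\begin{equation*}
\langle \phi,\psi \rangle = \psi^y_0 = q(0)J',
\end{equation*}
and the Cauchy-Schwarz inequality gives $J_n \geq q(0)^2J'$. With \eqref{eq:gain}, this yields $q(0)^2 \leq 1-c$. Every root of $d_j$ thus has modulus at most $(1-c)^{1/4}$.

Along a subsequence, $d_j$ converges to a Schur polynomial. In the companion coordinates of the controller, $F$ and $L$ are fixed and $K_j \to K$. Both $F+LC_j$ and $F-B_jK_j$ have characteristic polynomial $d_j$. Since $(F,L,K)$ is minimal, Ackermann's formula shows that $B_j$ and $C_j$ converge, and so does $A_j = F - B_jK_j + LC_j$. The limits of $A_K$ and $A_L$ are Schur. Hence the solutions of the Lyapunov equations converge, and \eqref{eq:K} and \eqref{eq:L} hold in the limit.
\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Corollary~\ref{crl:same}]
Every ROM has $H=C$ and $B_w=B$. For $\gamma=0$, apply Lemma~\ref{lem:proj}(a) to the model of Theorem~\ref{thm:main}. For $\gamma>0$, also apply Lemma~\ref{lem:proj}(b) with $\Gamma \to 0$ and use continuity of the gains. In either case a dense set of controllers is approached, and the set of approached controllers is closed.
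\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
The columns of the right inverses of $C^f$ span $\mathbb{R}^{n^f}$. We can therefore choose $V_0$, and a unit vector $\eta \in \mathbb{R}^p$, with $\mu = \lVert W_zS\eta \rVert > 0$. The set of approached controllers is closed and invariant under changes of coordinates. By Proposition~\ref{prop:generic}, we may assume that Proposition~\ref{prop:fit} applies to $(F,\,L\eta/\mu,\,R^{1/2}K)$.

Let $(A,B',C')$ be the resulting model, and set $B = B'R^{1/2}$ and $C = \eta C'/\mu$. Then $K$ satisfies \eqref{eq:K} with $H = SC$, and $A+BK-LC = F$. Moreover $A_L = A-LC$ is Schur and invertible.

Let $Y_0 = A_LY_0A_L^T + I$. For $\tau>0$ define
\begin{equation*}
\begin{split}
C_\tau &= C + \tau^{-1}(I-\eta\eta^T)L^TA_L^{-T}Y_0^{-1}, \\
b_\tau &= \tau^{-2}(L - \tau A_LY_0C^T)\eta,
\end{split}
\end{equation*}
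and the matrices of order $n+1$
\begin{equation*}
\begin{gathered}
\tilde{A}_L = \begin{bmatrix} A_L & b_\tau \\ 0 & 0 \end{bmatrix}, \quad
\tilde{B} = \begin{bmatrix} B \\ 0 \end{bmatrix}, \quad
\tilde{L} = \begin{bmatrix} L \\ 0 \end{bmatrix}, \\
\tilde{C} = \begin{bmatrix} C_\tau & \eta \end{bmatrix}, \quad
\tilde{A} = \tilde{A}_L + \tilde{L}\tilde{C}, \quad
\tilde{Y} = \begin{bmatrix} \tau Y_0 & 0 \\ 0 & \tau^2 \end{bmatrix}.
\end{gathered}
\end{equation*}
Using $C = \eta\eta^TC$, multiplication gives $\tilde{A}_L\tilde{Y}\tilde{C}^T = \tilde{L}$. By \eqref{eq:L}, $\tilde{L}$ is the Kalman gain of $(\tilde{A},\tilde{C})$ for the covariance
\begin{equation*}
\tilde{Q}_w = \begin{bmatrix} \tau I - \tau^2b_\tau b_\tau^T - LL^T & 0 \\ 0 & \tau^2 \end{bmatrix}.
\end{equation*}
Since $\tau b_\tau$ is bounded, the least eigenvalue of $\tilde{Q}_w$ tends to infinity with $\tau$. At the same time,
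\begin{equation*}
\tilde{A} \to \begin{bmatrix} A & L\eta \\ 0 & 0 \end{bmatrix}, \quad \tilde{C} \to \begin{bmatrix} C & \eta \end{bmatrix}.
\end{equation*}

By Lemma~\ref{lem:proj}(a), for large $\tau$ these models are ROMs with $\tilde{H} = S\tilde{C}$ and bounded $\tilde{B}_w$. Hence $\tilde{Q}_w \succ \tilde{B}_w\tilde{B}_w^T$, and Lemma~\ref{lem:proj}(b) realizes the covariance $\tilde{Q}_w$. Since $S \neq 0$, an arbitrarily small perturbation of the model makes it admissible, and the same $\tilde{Q}_w$ can still be realized. The controller returned for each large $\tau$ is therefore approached.

The limiting model is stabilizable, and it is detectable through $W_z\tilde{H}$, so the regulator gains converge. If the last state is initially zero, it remains zero under every input. The limiting gain thus has the form $[K,\ K_2]$, and the controllers converge to
\begin{equation*}
\left( \begin{bmatrix} F & BK_2 \\ 0 & 0 \end{bmatrix}, \begin{bmatrix} L \\ 0 \end{bmatrix}, \begin{bmatrix} K & K_2 \end{bmatrix} \right).
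\end{equation*}
Rescaling the last coordinate sends $K_2$ to zero, which gives \eqref{eq:padded}.
\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Corollary~\ref{crl:perf}]
The stabilizing controllers form an open set on which $\mathcal{J}$ is continuous. The padding in \eqref{eq:padded} changes neither stability nor $\mathcal{J}$. The claims follow from Theorem~\ref{thm:general} and Corollary~\ref{crl:same}.
\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:wind}]
Consider a ROM with transfer function $G$ for which the gains exist. It is stabilizable and detectable, so $A$ is Schur. Under the noise model used in \eqref{eq:L}, its open-loop measurement has spectral density
\begin{equation*}
\rho(\zeta) = 1 + C(\zeta I - A)^{-1}Q_w(\zeta^{-1}I - A^T)^{-1}C^T.
\end{equation*}
The returned controller minimizes the stationary mean of $z^2+u^2$ over the strictly proper controllers that stabilize the ROM \cite{AW}. Since $v_k$ is independent of $z_k$, this cost is
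\begin{equation*}
\frac{1}{2\pi}\int_{\lvert \zeta \rvert = 1} \big( \lvert 1+GQ \rvert^2 + \lvert Q \rvert^2 \big)\rho \, \lvert d\zeta \rvert - 1,
\end{equation*}
which is strictly convex in $Q$. A given $Q$ is therefore optimal exactly when $\Theta\rho$ is orthogonal to $\zeta^{-t}$ for all $t \geq 1$. Equivalently, $\Theta\rho$ has no pole in the unit disk. Since $\rho>0$ on the circle, the argument principle then gives $\kappa \geq 0$.

Conversely, suppose $\kappa \geq 0$. Let $\nu$ and $\chi$ be the monic polynomials whose roots are, respectively, the zeros and the poles of $\Theta$ in the disk. Then $\deg \nu - \deg \chi = \kappa$ and $\deg \nu \leq 2n+n_Q$. Put
\begin{equation*}
\rho_0 = \zeta^\kappa\frac{\chi\chi^\#}{\nu\nu^\#}.
\end{equation*}
On the circle $\rho_0 = \lvert \chi/\nu \rvert^2 > 0$, and $\Theta\rho_0$ has no pole in the disk. It suffices to find a ROM for which $\rho$ is a multiple of $\rho_0$.

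Let $a$ be the monic denominator of $G$. Realize $G$ in observer form with characteristic polynomial $\zeta a\nu$, of degree $N' \leq N$. Then $C(\zeta I - A)^{-1} = \omega/(\zeta a\nu)$, where $\omega = (1,\zeta,\dots,\zeta^{N'-1})$. By Lemma~\ref{lem:proj}(a) this realization is a ROM, with some $B_w$. On the circle,
\begin{equation*}
T = \tau\lvert a\chi \rvert^2 - \lvert a\nu \rvert^2 - \lVert \omega B_w \rVert^2
\end{equation*}
is an even trigonometric polynomial of degree less than $N'$, and it is positive for large $\tau$. For small $\delta>0$, the Fej\'er-Riesz theorem gives $T - \delta N' = \lvert \omega b \rvert^2$ with $b \in \mathbb{R}^{N'}$. Thus $T = \omega\Gamma\omega^*$ with $\Gamma = bb^T + \delta I \succ 0$. Lemma~\ref{lem:proj}(b) with this $\Gamma$ gives $\rho = \tau\rho_0$.
\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Corollary~\ref{crl:fail}]
Let $E = G^f-G$ and $M(\zeta) = G(\zeta) + 1/G(1/\zeta)$, so that $\Theta = G(1/\zeta)(1+MQ)$. Choose a real $c$ with $cE(1)>1$ and $\theta \coloneqq 1+cM(1) \neq 0$. For small $\delta>0$, let
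\begin{equation*}
Q = \frac{c\delta}{\zeta-1+\delta}.
\end{equation*}
On the circle $\lvert (\zeta-1)Q \rvert \leq 2\lvert c \rvert\delta$, so $(M-M(1))Q \to 0$ uniformly as $\delta \to 0$. The function
\begin{equation*}
1+M(1)Q = \frac{\zeta-1+\delta\theta}{\zeta-1+\delta}
\end{equation*}
maps the unit circle onto a circle whose real diameter has endpoints $\theta$ and $1+O(\delta)$. It stays bounded away from zero and has winding number $0$ or $-1$. Since $G$ is stable and strictly proper, $G(1/\zeta)$ has winding number at least one. Thus, for small $\delta$, $\Theta$ has no zero on the circle and $\kappa \geq 0$. Theorem~\ref{thm:wind} applies with $n_Q=1$.

The full order loop has the closed-loop transfer function $\mathcal{K}/(1-G^f\mathcal{K}) = Q/(1-EQ)$. The function $1-EQ$ is negative at $\zeta=1$ and tends to one as $\zeta \to \infty$. It therefore vanishes at a real $\zeta>1$, which is an eigenvalue of $A_\epsilon$. Since $(A,C)$ is observable with one output, an arbitrarily small change of $B$ makes the ROM admissible. By Lemma~\ref{lem:proj} and continuity of the gains, the instability persists.
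\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:ct}]
The matrix $A+BK$ is Hurwitz, so
\begin{equation*}
\operatorname{tr} F = \operatorname{tr}(A+BK) - \operatorname{tr}(CYC^T) < 0.
\end{equation*}
Let $r = \prod_{i=1}^n(\zeta-2i)$ and $b = \prod_{i=1}^n(\zeta-2i+1)$. Since these are coprime, there are a monic $a$ of degree $n^f$ and an $s$ of degree less than $n$ such that
\begin{equation*}
ar + bs = (\zeta+1)^{n+n^f}.
\end{equation*}
This identity shows that $a$ and $b$ are coprime and that $-s/r$ stabilizes the plant $b/a$.

Consider any stabilizing controller, with characteristic polynomial $r'$ and transfer function $-s'/r'$. The polynomial $ar'+bs'$ is monic and Hurwitz, so it is positive at the roots $1,3,\dots,2n-1$ of $b$. Hence $r'$ has the same sign as $r$ at these points and at $+\infty$. These signs alternate, so $r'$ has at least $n$ positive roots. If the controller has order at most $n$, these are all of its eigenvalues, and $\operatorname{tr} F>0$.
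\end{IEEEproof}

\end{document}
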